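# Matching the Best Marginal Likelihood over All Stationary Kernels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs not to know the hyperparameters of a Gaussian process when the data arrive one point at a time and may be adversarial. We construct a deterministic polynomial-time forecaster whose log-likelihood nearly matches the exact log marginal likelihood of every stationary kernel at once. On a grid of any fixed dimension, the shortfall against a kernel of statistical dimension $s$ is $\tilde O(s)$. For time series, it is also $\tilde O(k)$, where $k$ is the numerical rank of the covariance between past and future. For Spectral Mixture kernels with $q$ components this gives $\tilde O(q)$, however large $s$ is, and the running time does not depend on $q$. These bounds are optimal up to logarithmic factors. Amplitudes and signal-to-noise ratios enter only through logarithms. The proof makes the forecaster's own error part of the parameter of an online linear problem.

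## 1 Introduction

A Gaussian process is usually tuned by maximizing its marginal likelihood. For expressive families such as the Spectral Mixture (SM) kernel [WA13], this objective has many local optima, and searching a net of $q$-component kernels takes time exponential in $q$.

Meyer and Musco [MM20] showed that the difficulty is not statistical. In active regression with adversarial noise, a known kernel needs about as many samples as its statistical dimension [AKM+19], and tuning an SM kernel multiplies this by only $\tilde O(q)$. They asked for a polynomial-time algorithm, for a linear total dependence on $q$, and for other kernel families.

We answer these three questions in the sequential setting. Here the learner cannot choose its samples and must extrapolate at every step. Having seen $y_1,\dots,y_{t-1}$, a *forecaster* announces a density $Q_t$ for $y_t$. Its score is $\log Q(y)=\sum_{t\le T}\log Q_t(y_t)$.

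**Problem 1.** *Given a kernel $\kappa$ and a noise level $\sigma$, how small can $\mathcal R$ be if, for every $y$,*
$$-\log Q(y)\le \frac T2\log(2\pi\sigma^2)+\frac12\min_f\Big(\frac{\|y-f\|^2}{\sigma^2}+\|f\|_\kappa^2\Big)+\mathcal R\ ?\tag{1}$$

Here $\|f\|_\kappa$ is the kernel norm, so the minimum is the noise-plus-energy benchmark of [MM20]. Let $K$ be the kernel matrix. The marginal likelihood $p_{\kappa,\sigma}(y)=\mathcal N(y;0,K+\sigma^2I)$ satisfies (1) with equality for $\mathcal R=\frac12\log\det(I+K/\sigma^2)$; see [KSF05]. This is the statistical dimension up to a logarithmic factor. Tuning asks for the same performance without knowledge of $\kappa$.

**Problem 2.** *Find one efficient forecaster whose regret $\log p_{\kappa,\sigma}(y)-\log Q(y)$ is small simultaneously for all data $y$, all stationary kernels $\kappa$ and all noise levels $\sigma$.*

In particular, the forecaster must compete with the global maximizer of the marginal likelihood, chosen in hindsight.

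### 1.1 Prior work

A Bayesian average over a net solves Problem 2 for SM kernels, but in exponential time. Recent algorithms for Fourier-sparse signals [CCSW26] concern the active model and do not forecast.

Juditsky and Nemirovski [JN09] estimate signals from an unknown shift-invariant space by learning a *reproducing filter*, and we build on that idea. For a space of dimension $k$ on the line and Gaussian noise, Ostrovskii [Ost24] obtains risk nearly linear in $k$ with two-sided filters. His bound for one-sided filters, which forecasting requires, is quadratic in $k$. He shows that the corresponding bound on the norm of an exact one-sided filter cannot be improved.

Problem 2 is also related to learning the Kalman filter. The logarithmic regret bounds of [TP20] deteriorate with the memory of the filter. Spectral filtering [HSZ17] removes this dependence for real eigenvalues, as shown in [RJR20]. That paper also proves that no small fixed set of features approximates all filters with complex eigenvalues. Later work treats restricted complex spectra [MH25] or nonstochastic noise [PZ26], the latter leaving unknown complex marginal eigenvalues open. Narrow spectral peaks at unknown frequencies, the purpose of the SM kernel, produce both long memory and complex eigenvalues.

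### 1.2 Contributions

- **All stationary kernels, in any fixed dimension.** Theorem 1 achieves (1) for every kernel at once, with $\mathcal R$ nearly linear in that kernel's statistical dimension. Thus a search over all stationary kernels costs only a polylogarithmic factor more than knowing the best one.
- **A cost proportional to the number of hyperparameters.** For time series, Theorem 2 bounds the regret by the numerical rank of the past–future covariance. Corollary 3 deduces regret $\tilde O(q)$ for mixtures of $q$ modulated Gaussian, Matérn, rational quadratic or sinc kernels, and gives a nearly matching lower bound.

The forecaster is improper: it outputs predictive densities rather than hyperparameters. We make no claim about sample complexity in the active model.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $M,M'\succeq0$ we use
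$$\log\det(I+M+M')\le\log\det(I+M)+\log\det(I+M'),\qquad \log\det(I+M')\le\operatorname{tr}M'.\tag{2}$$
Running times count arithmetic operations, exponentials and symmetric eigendecompositions.

### 2.1 Stationary Kernels

The data lie on a box $\mathcal X\subset\mathbb Z^D$ with $T$ points. They are revealed in a translation-invariant total order $\prec$, such as the lexicographic order, which identifies $\mathcal X$ with $\{1,\dots,T\}$. A time series is the case $D=1$. A stationary kernel is $\kappa(x)=\int\cos(2\pi\langle\xi,x\rangle)\,d\mu(\xi)$ for a finite positive measure $\mu$, and $K_{x,x'}=\kappa(x-x')$.

Fix an integer $B\ge T^3$, larger than a suitable constant, and put $L=\log B$. A triple $(y,\kappa,\sigma)$ is *admissible* if
$$B^{-1}\le\sigma\le B,\qquad \kappa(0)\le B\sigma^2,\qquad\|y\|_\infty\le B\sigma .$$
The forecaster knows only the ordered box and $B$. Constants may depend on $D$, and $\tilde O$ hides powers of $L$.

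### 2.2 Statistical Dimension and Hankel Dimension

**Definition 1.** The *statistical dimension* is $s_{\kappa,\sigma}=\operatorname{tr}\big(K(K+\sigma^2I)^{-1}\big)$.

**Definition 2.** For $D=1$, the *Hankel dimension* $k_{\kappa,\sigma}$ is the number of singular values of $(\kappa(i+j+1))_{0\le i,j<B^7}$ that exceed $\sigma^2B^{-60}$.

This matrix is the covariance between past and future. It is used only in the analysis. For an ARMA$(k,k)$ kernel its rank is at most $k$, while $s_{\kappa,\sigma}$ can be of order $T$.

### 2.3 Spectral Mixture Kernels

An SM kernel on the line is $\kappa(t)=\sum_{j\le q}w_je^{-a_jt^2}\cos(2\pi\xi_jt)$, with $w_j,a_j\ge0$. More generally, say that $\kappa$ has *$q$ analytic components* if
$$\kappa(t)=\operatorname{Re}\sum_{j\le q}e^{2\pi i\xi_jt}g_j(t)\qquad(t\ge1),$$
where each $g_j$ is analytic and bounded by $B\sigma^2$ on $\{|\arg t|<\pi/4,\ |t|>1/2\}$.

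On this region $|e^{-at^2}|\le1$. So the definition covers Gaussians and their scale mixtures, which include the Matérn and rational quadratic kernels. It also covers $w\sin(2\pi Ft)/(2\pi Ft)$ when $w/F\le B\sigma^2$.

## 3 Technical Overview

Both theorems replace the Gaussian process by a signal $f$, chosen in hindsight, plus white noise. The signal will be recoverable from its own past by an operator of small norm.

**Definition 3.** A *dictionary* with parameters $d,\Lambda\ge1$ consists of a lower triangular $T\times T$ matrix $P_0$ and strictly lower triangular matrices $P_1,\dots,P_n$. Their $t$-th rows must be efficiently computable from $y_1,\dots,y_{t-1}$. With $P_\theta=\sum_{j\ge1}\theta_jP_j$, we require for all $\theta$ and $v$ that
$$\|P_0\|_F^2\le\Lambda d,\qquad\|P_\theta\|_F^2\le\Lambda\|\theta\|^2,\qquad\sum_{j\ge1}\|P_jv\|^2\le\Lambda\|v\|^2 .\tag{3}$$
A signal $f\in\mathbb R^T$ is *reproducible* if

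- **(R1)** $\|f-P_0f-P_\theta f\|\le1/T$ for some $\theta$ with $\|\theta\|^2\le d$;
- **(R2)** $\log\det\big(I+\sum_{j\ge1}(P_jf)(P_jf)^\top\big)\le d$.

The forecaster maintains an estimate $\tilde y$ of $f$. With $e=f-\tilde y$,
$$P_\theta f=P_\theta\tilde y+P_\theta e.$$
The first term is linear in $\theta$. Its features are known, and (R2) says that they have nearly low rank. The second term is linear in the rank-one matrix $\theta e^\top$. We treat this matrix as an unknown parameter, although it contains the forecaster's own errors. Learning it costs about $\|\theta\|\|e\|$, while the curvature of the loss returns $\|e\|^2/2$. The net cost is about $\|\theta\|^2$. Regressing on one's own outputs is an old idea in adaptive filtering [Fei76]. The second term is what yields a worst-case guarantee.

We need two tools. For a matrix $X$ with rows $x_t^\top$, the *online ridge matrix* $G(X,\lambda)$ of [Vov01, AW01] is the lower triangular matrix
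$$G_{t,t'}=x_t^\top A_t^{-1}x_{t'}\quad(t'\le t),\qquad A_t=\lambda I+\sum_{t'\le t}x_{t'}x_{t'}^\top .$$
A *bettor*, constructed in Lemma 2, sees a matrix, places a real bet, and then sees an outcome in $[-1,1]$.

**Algorithm 1 (Forecasting from a dictionary).** Put $\rho=\sqrt{6L}$ and $\lambda=C_0\Lambda L^2$, for a large constant $C_0$. At step $t$:

1. Form row $t$ of $X=[P_1\tilde y,\dots,P_n\tilde y]$, of $G=G(X,\lambda)$, of $R=I-G$, and of $W=G+RP_0$. Let $W^\circ$ be $W$ with its diagonal set to zero.
2. Call $t$ *good* if $|W_{tt}|\le1/2$, and then set $c_t=1/(1-W_{tt})$. Otherwise set $c_t=0$.
3. Obtain bets $b^1_t,b^2_t,b^3_t$ from three bettors. They are shown, respectively, row $t$ of $W^\circ$, row $t$ of $RX$, and the $n\times T$ matrix whose $j$-th row is row $t$ of $RP_j$.
4. Set $\hat y_t=c_t\big((W^\circ\tilde y)_t+b^1_t+b^2_t+b^3_t\big)$. Announce $Q_t=(1-\frac1B)\,\mathcal N(\hat y_t,1)+\frac1B\,\mathrm{Unif}[-B,B]$.
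5. Observe $y_t$. If $t$ is good, let $r_t$ be $y_t-\hat y_t$ clipped to $[-\rho,\rho]$. Otherwise let $r_t=0$. Set $\tilde y_t=y_t-r_t$, and give each bettor the outcome $c_tr_t/(2\rho)$.

**Claim 1.** *Suppose that $n,d,\Lambda,\|y\|_\infty\le B$. For every reproducible $f$, Algorithm 1 satisfies*
$$\log\mathcal N(y;f,I)-\log Q(y)\le O(\Lambda dL^2).$$
*For every $f$, reproducible or not, the left side is at most $3LT$.*

The proof is in Appendix A.

Our dictionaries have a parameter $d_0$, a power of two that is at most $T$. The final forecaster is the uniform mixture of copies of Algorithm 1 over all $d_0$ and all variances $v=B^{-2}(1+1/T)^j\le B^4$, $j\ge0$. Each copy runs on $y/\sqrt v$, with $B^{10}$ in place of $B$, and its density is rescaled accordingly. The mixture is again a forecaster, and it runs in time $\operatorname{poly}(T,L)$.

Mixing costs $O(L)$ in log-likelihood. Rounding a variance up to the grid costs at most $1/2$. If the value of $d_0$ required below exceeds $T$, the bound $3LT$ already suffices, so we ignore that case.

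## 4 Forecasting Fields with All Stationary Kernels

**Theorem 1.** *For every fixed $D$, there is a deterministic forecaster running in time $\operatorname{poly}(T,L)$ such that (1) holds for every admissible $(y,\kappa,\sigma)$ with*
$$\mathcal R=O\big((1+s_{\kappa,\sigma})L^{2D+3}\big).$$
*In particular, $\log p_{\kappa,\sigma}(y)-\log Q(y)\le\mathcal R$.*

Appendix B gives the proof. The constant in front of the noise and energy terms is exactly one. Each kernel is charged for its own statistical dimension, rather than the largest one in a class.

The dictionary consists of shifts restricted to $O(L^D)$ cells of the box. Along the way we obtain regret $\tilde O(k)$ against every signal in every $k$-dimensional shift-invariant space. This is consistent with the quadratic barrier of [Ost24], because our one-sided filters reproduce the signal only up to a small error.

## 5 Forecasting Time Series with Spectral Mixture Kernels

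A kernel with a broad spectrum has large statistical dimension even if it has few hyperparameters. For time series we can avoid paying for this.

**Theorem 2.** *For $D=1$, there is a deterministic forecaster running in time $\operatorname{poly}(T,L)$ such that every admissible $(y,\kappa,\sigma)$ satisfies*
$$\log p_{\kappa,\sigma}(y)-\log Q(y)\le O\big((1+k_{\kappa,\sigma})L^9\big).$$

Appendix C gives the proof. Averaging the two forecasters achieves both theorems at once.

**Corollary 3.** *Against kernels with $q$ analytic components, and in particular against $q$-component SM kernels, the regret on admissible triples is $O(qL^{11})$.*

*Conversely, let $T$ be large, $B\ge T^7$ and $q\le T/8$. Every forecaster has regret $\Omega(q\log(T/q))$ on some admissible triple with a $q$-component SM kernel satisfying $s_{\kappa,\sigma},k_{\kappa,\sigma}\le2q$.*

*Proof.* Group the pairs $(i,j)$ in Definition 2 by the integer $a$ with $2^a\le\max(i,j)+1<2^{a+1}$. There are $O(L)$ groups. Each is a union of two rectangles, on which $i+j+1\in[2^a,2^{a+2}]$.

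After rescaling by $2^a$, each component is analytic and bounded on a fixed neighborhood of $[1,4]$. By Bernstein's approximation theorem, it is within $\sigma^2B^{-68}$ of a polynomial of degree $O(L)$ on that interval. We may assume $q\le T$, since the regret is always $O(LT)$. Each rectangle is then entrywise within $\sigma^2B^{-67}$ of a matrix of rank $O(qL)$. Hence $k_{\kappa,\sigma}=O(qL^2)$, and Theorem 2 applies.

For the converse, take $\sigma=1$. For each $q$-subset $J$ of $\{1,\dots,\lfloor(T-1)/2\rfloor\}$, let $\kappa_J(t)=T^6\sum_{j\in J}\cos(2\pi jt/T)$. In the real orthonormal Fourier basis, the $2q$ coordinates belonging to $J$ have variance $1+T^7/2$, and the others have variance 1.

Let $E_J$ be the event that $\|y\|_\infty\le B$ and that exactly these $2q$ coordinates exceed $T$ in magnitude. The events are disjoint, and $p_{\kappa_J,1}(E_J)\ge1/2$. Regret at most $\mathcal R$ forces $Q(E_J)\ge e^{-\mathcal R}/2$ for every $J$. Thus $2e^{\mathcal R}\ge\binom{\lfloor(T-1)/2\rfloor}{q}$. ∎

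Corollary 3 also gives a certificate for ordinary tuning. The number $\log Q(y)+O(qL^{11})$ is an efficiently computable upper bound on the global maximum of the log marginal likelihood over admissible $q$-component SM models. If $y$ is drawn from such a model $p$, Markov's inequality gives $\log p(y)\ge\log Q(y)-\log(1/\delta)$ with probability $1-\delta$. In that case the certificate is tight to within $\tilde O(q)+\log(1/\delta)$.

## 6 Conclusion

For sequential prediction on a grid, tuning a stationary kernel is cheap both statistically and computationally, even for adversarial data. We have not optimized the logarithmic exponents or the polynomial running time.

Three questions remain open. Can regret $\tilde O(q)$ be achieved efficiently when $D\ge2$? Can arbitrary irregular sample locations be handled? Can an efficient algorithm return an actual SM kernel with a comparable likelihood?

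## A Forecasting Guarantees

Parts (a) and (b) of the first lemma are standard.

**Lemma 1.** *Let $G=G(X,\lambda)$, $R=I-G$ and $\Gamma=\log\det(I+XX^\top/\lambda)$.*

*(a) $\|R\|\le1$, and $\|RX\beta\|\le\sqrt\lambda\|\beta\|$ for all $\beta$.*

*(b) $\|G\|_F^2\le\min(\Gamma,T)$ and $\|RX\|_F^2\le\lambda\Gamma$.*

*(c) For a complex subspace $Y$, let $\chi_t=\max\{|x_t^\top A_t^{-1}z|^2:z\in Y,\ z^*A_t^{-1}z\le1\}$. Then $\sum_t\chi_t\le2\dim(Y)\log(\|A_T\|/\lambda)$.*

*Proof.* (a) We have $(Gv)_t=x_t^\top\beta_t$, where $\beta_t$ minimizes $\lambda\|\beta\|^2+\sum_{t'\le t}(v_{t'}-x_{t'}^\top\beta)^2$. At step $t$ this minimum increases by at least $(Rv)_t^2$. Hence $\|Rv\|^2\le\min_\beta(\|v-X\beta\|^2+\lambda\|\beta\|^2)$, which gives both statements.

(b) Row $t$ of $G$ has squared norm at most $G_{tt}$. Row $t$ of $RX$ equals $\lambda x_t^\top A_t^{-1}$, and has squared norm at most $\lambda G_{tt}$. Finally, $G_{tt}=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$.

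(c) Let the columns of $U$ be an orthonormal basis of $Y$. Put $M_t=U^*A_t^{-1}U$ and $w=U^*A_t^{-1}x_t$. Then $\chi_t=w^*M_t^{-1}w\le1$. The Sherman–Morrison formula gives $M_{t-1}\succeq M_t+ww^*$. So $\det M_{t-1}/\det M_t\ge1+\chi_t\ge e^{\chi_t/2}$. Multiply over $t$. ∎

The bettor uses the matrix potential of [FRS18], averaged over learning rates. It relies on the following consequence of Lieb's theorem.

**Imported Theorem 1** ([Tro12])**.** *For a fixed symmetric matrix $A$ and a random symmetric matrix $Z$, $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$.*

**Lemma 2.** *Suppose the matrices $N_t$ have dimensions at most $B$ and norms at most $B^2$. There is an efficient deterministic bettor whose bets $b_t$ satisfy, for all outcomes $w_t\in[-1,1]$ and all vectors $u,v$ of norm at most $B^2$,*
$$\sum_tw_t(u^\top N_tv-b_t)\le O(\sqrt{LV}+L),\qquad V=\sum_t\big(\|v\|^2\|N_t^\top u\|^2+\|u\|^2\|N_tv\|^2\big).$$

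*Proof.* Let $Z_t=\begin{pmatrix}0&N_t\\N_t^\top&0\end{pmatrix}$ and
$$\Phi_t=\epsilon\sum_\eta\operatorname{tr}\exp\sum_{t'\le t}\big(\eta w_{t'}Z_{t'}-\eta^2Z_{t'}^2/2\big).$$
Here $\eta$ ranges over the powers of two in $[B^{-11},B^4]$, and $\epsilon$ is chosen so that $\Phi_0=1$. Regard $\Phi_t$ as a function of $w_t$, and bet $b_t=(\Phi_t(1)-\Phi_t(-1))/2$.

Imported Theorem 1 and $\log\cosh x\le x^2/2$ give $(\Phi_t(1)+\Phi_t(-1))/2\le\Phi_{t-1}$. By convexity, $\Phi_t\le\Phi_{t-1}+w_tb_t$. Therefore $\sum_tw_tb_t\ge\Phi_T-1$.

Put $S=\sum_tw_tu^\top N_tv$ and $\alpha=\|u\|\|v\|$. If $\alpha<B^{-3}$, then $S\le1$ and we are done. Otherwise, since $V\le2B^{13}$, some $\eta$ makes $\beta=\eta/\alpha$ lie within a factor two of $\sqrt{L/(V+L)}$. Apply $\operatorname{tr}e^A\ge e^{\xi^\top A\xi}$ with the unit vector $\xi=(u/\|u\|,v/\|v\|)/\sqrt2$. This gives $\Phi_T\ge\epsilon\exp(\beta S-\beta^2V/4)$. Since $\log(\beta\Phi_T)\le\beta\Phi_T$,
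$$S-\Phi_T\le\frac{\beta V}4+\frac1\beta\log\frac1{\beta\epsilon}=O(\sqrt{LV}+L).\qquad∎$$

The lemma holds for all $u,v$ simultaneously, so they may depend on the entire run.

**Proof of Claim 1.** The bound $3LT$ follows from $Q_t(y_t)\ge1/(2B^2)$.

Put $e=f-\tilde y$ and $E=\|e\|^2$, so that $y-f=r-e$. Using the better of the two components of $Q_t$, the regret at step $t$ is at most
$$\tfrac12\min\{(y_t-\hat y_t)^2,\rho^2\}-\tfrac12(r_t-e_t)^2+2/B .$$
The first term equals $r_t^2/2$ on good steps and is at most $3L$ on the others. At most $4\|W\|_F^2$ steps are not good. Hence
$$\text{regret}\le\langle r,e\rangle-E/2+12L\|W\|_F^2+2.\tag{4}$$
If $\|e\|>B$, then $\|y-f\|\ge B-\rho\sqrt T$ and the regret is negative. So assume $\|e\|\le B$.

We have $X=[P_jf]_j-[P_je]_j$. By (2), (3) and (R2),
$$\Gamma:=\log\det(I+XX^\top/\lambda)\le d+2\Lambda E/\lambda=d+\frac{2E}{C_0L^2}.$$
Lemma 1 gives $\|W\|_F^2\le2\Gamma+2\Lambda d$.

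By (R1), $(I-P_0)f=X\theta+P_\theta e+\zeta$ with $\|\zeta\|\le1/T$. Multiply by $R$ and use $R(I-P_0)=I-W$. On good steps this gives
$$f_t=c_t\big(W^\circ\tilde y+W^\circ e+RX\theta+RP_\theta e+R\zeta\big)_t .$$
Clipping ensures that $r_t(\hat y_t-\tilde y_t)\le0$, so $r_te_t\le r_t(f_t-\hat y_t)$. Therefore
$$\langle r,e\rangle\le\sum_tc_tr_t\Big[\big((W^\circ e)_t-b^1_t\big)+\big((RX\theta)_t-b^2_t\big)+\big((RP_\theta e)_t-b^3_t\big)\Big]+2\rho .$$

Apply Lemma 2 to the three bettors with $(u,v)=(1,e)$, $(1,\theta)$ and $(\theta,e)$. Their matrices have norm at most $\sqrt T+B$, $\sqrt\lambda$ and $\sqrt\Lambda$, so its hypotheses hold. By Lemma 1 and (3),
$$V_1\le2E\|W\|_F^2,\qquad V_2\le2d\lambda\Gamma,\qquad V_3=E\|RP_\theta\|_F^2+\|\theta\|^2\sum_j\|RP_je\|^2\le2\Lambda dE .$$
After multiplication by $2\rho$, each bettor contributes $O(L\sqrt{V_i}+L^{3/2})$. Substituting into (4),
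$$\text{regret}\le O\Big(L\sqrt{\Lambda dE}+\sqrt{C_0}\,\Lambda dL^2+E/\sqrt{C_0}\Big)-E/2,$$
with an implied constant independent of $C_0$. Choose $C_0$ so that the third term is at most $E/4$, and maximize over $E$. ∎

## B Statistical Dimension Bounds

The next lemma supplies the one-sided filters for both theorems. It is a determinant version of an averaging argument used for two-sided filters [Ost24, Proposition 2.2].

**Lemma 3.** *Let $H$ have columns $h_1,\dots,h_m$, and suppose $\log\det(I+B^6H^\top H)\le d_0\le m$. Then there are an index $a$ and coefficients $(\alpha_b)_{b<a}$ with*
$$\|\alpha\|^2+B^6\Big\|h_a-\sum_{b<a}\alpha_bh_b\Big\|^2\le\frac{2d_0}m.$$

*Proof.* The determinant is the product of $m$ successive Schur complements. The $a$-th is one plus the minimum of the left side over $\alpha$. The smallest is at most $e^{d_0/m}\le1+2d_0/m$. ∎

**The dictionary.** Halve each side of $\mathcal X$. Starting from its outer end, cut each half into intervals of lengths $1,2,4,\dots$, the last possibly shorter. Products of these intervals partition $\mathcal X$ into $\nu=O(L^D)$ cells $C$, each satisfying $C+C-C\subseteq\mathcal X$.

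Let $P_0$ be the diagonal projection onto the cells with $|C|<d_0$. For every other cell, and every $\omega\in C-C$ with $\omega\succ0$, define
$$(P_{C,\omega}v)(x)=|C|^{-1/2}\,\mathbf 1[x\in C]\,v(x-\omega).$$
These matrices are strictly lower triangular because the order is translation-invariant. Directly,
$$\|P_0\|_F^2\le\nu d_0,\qquad\|P_\theta\|_F=\|\theta\|,\qquad\sum_{C,\omega}\|P_{C,\omega}v\|^2\le\nu\|v\|^2.$$
So (3) holds with $\Lambda=\nu$ and $d=2\nu d_0$.

**Lemma 4.** *Suppose the translates of $f:\mathbb Z^D\to\mathbb R$ span a space of dimension at most $k$, and $|f|\le B$ on $\mathcal X$. If $d_0\ge C_1(1+k)L$ for a large constant $C_1$, then $f$ is reproducible.*

*Proof.* For a cell with $|C|\ge d_0$, let $H=(f(x+a))_{x\in C-C,\,a\in C}$, with columns ordered by $\prec$. It has rank at most $k$ and entries at most $B$ in magnitude, so Lemma 3 applies. Set $\theta_{C,a-b}=\sqrt{|C|}\,\alpha_b$ for $b\prec a$.

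This cell contributes at most $2d_0$ to $\|\theta\|^2$. The rows $x\in C-a$ show that it contributes at most $2B^{-6}$ to $\|f-P_0f-P_\theta f\|^2$. Small cells contribute nothing. This proves (R1).

The matrix $\sum_j(P_jf)(P_jf)^\top$ has rank at most $\nu k$ and trace at most $\nu TB^2$. This proves (R2). ∎

**Proof of Theorem 1.** Only finitely many lags occur in $K$. By Carathéodory's theorem, we may therefore take $\mu$ to be finitely supported. Then $K/\sigma^2=\Psi\Psi^\top$, where each column of $\Psi$ is a real sinusoid restricted to $\mathcal X$.

Following [DKM20], draw a set $J$ of columns with probability $\det(\Psi_J^\top\Psi_J)/\det(I+\Psi\Psi^\top)$. Differentiating
$$\det(I+z\Psi\Psi^\top)=\sum_Jz^{|J|}\det(\Psi_J^\top\Psi_J)$$
at $z=1$ gives $\mathbb E|J|=s_{\kappa,\sigma}$.

Let $f_J$ be the projection of $y$ onto the span of $\Psi_J$. Then $\det(\Psi_J^\top\Psi_J)\|y-f_J\|^2$ is the Gram determinant of $[\Psi_J,y]$. Summing over $J$,
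$$\mathbb E\|y-f_J\|^2=\frac{\det(I+\Psi\Psi^\top+yy^\top)}{\det(I+\Psi\Psi^\top)}-1=\sigma^2\,y^\top(K+\sigma^2I)^{-1}y .$$

Each $f_J$ extends to a function on $\mathbb Z^D$ whose translates span at most $2|J|$ dimensions. On $\mathcal X$ we have $|f_J|\le\|y\|\le B^2\sigma$. Apply Lemma 4 and Claim 1, with range $B^{10}$, to the copy whose variance is $\sigma^2$ rounded up. For every $J$,
$$\log Q(y)\ge\log\mathcal N(y;f_J,\sigma^2I)-O\big((1+|J|)\nu^2L^3\big).$$
Now take expectations. The minimum in (1) equals $y^\top(K+\sigma^2I)^{-1}y$, so (1) follows. The last assertion of the theorem uses $\det(K+\sigma^2I)\ge\sigma^{2T}$. ∎

## C Hankel Dimension Bounds

### C.1 A Dictionary for Filters

Let $u_1,\dots,u_T\in\mathbb R^2$ have norm at most one, with $u_t$ known before step $t$. Set $u_t=0$ for other $t$. A filter $\phi=(\phi_j)_{j\ge0}$ has output $(U\phi)_t=\sum_j\langle\phi_j,u_{t-j}\rangle$ for $1\le t\le T$, and $\|U\|\le T$. Let $S$ be the delay operator on $\mathbb R^T$.

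For a power of two $m\le T$, let $G_m$ be the online ridge matrix with features $x_t=(u_t,\dots,u_{t-m+1})$ and regularization $B^{-10}$. For $m>T$ put $G_m=I$. Let $\Delta_m=G_{2m}-G_m$. Lemma 1(a) gives
$$\|\Delta_m\|\le2,\qquad\|\Delta_mU\psi\|\le2B^{-5}\|\psi\|\quad\text{if $\psi$ is supported on lags below }m.\tag{5}$$
The dictionary is
$$P_0=G_{d_0},\qquad P_{m,j}=m^{-1/2}\Delta_mS^j\quad(1\le j<m),$$
where $m$ ranges over the powers of two in $[d_0,T]$.

The main step in checking (3) is to show that the rows of $G_m$, taken together, cannot concentrate in any frequency band. This holds for every input $u$.

**Lemma 5.** *If $F=\sum_{j<m}\delta_jS^j$ with $\delta$ real, then $\|G_mF\|_F^2\le O(L^4m\|\delta\|^2)$.*

*Proof.* The case $m>T$ is immediate. Otherwise let $g_t\in\ell^2(\mathbb Z)$ be row $t$ of $G_m$, extended by zero. By Parseval's identity on $\mathbb R/\mathbb Z$,
$$\|G_mF\|_F^2\le\sum_t\int|\hat g_t|^2|\hat\delta|^2.$$
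Divide the circle into $m$ equal arcs $I$. On each,
$$\max_I|\hat\delta|^2\le m\int_I|\hat\delta|^2+2\int_I|\hat\delta||\hat\delta'|.$$
Hence $\sum_I\max_I|\hat\delta|^2\le(1+4\pi)m\|\delta\|^2$. It remains to prove, for a fixed arc $I$ with center $\omega_0$, that
$$\sum_t\int_I|\hat g_t|^2=O(L^4).\tag{6}$$
Choose unit vectors $h_t\in\ell^2(\mathbb Z)$ with spectrum in $I$ such that $|\langle g_t,h_t\rangle|^2=\int_I|\hat g_t|^2$. They satisfy $\|h_t\|_\infty^2\le1/m$.

*Step 1: smooth the time cutoff.* Let $\ell=\lceil C_2L\rceil$ for a large constant $C_2$. For $\tau=1,2,4,\dots,m$, let $Z_\tau$ be a sum of $\ell$ independent uniform elements of $\{0,\dots,\tau-1\}$. Put $w_{t,\tau}(x)=\Pr[1\le x+Z_\tau\le t]$, and define
$$h_{t,\tau}=(w_{t,\tau}-w_{t,2\tau})h_t\quad(\tau<m),\qquad h_{t,m}=w_{t,m}h_t .$$
These functions vanish for $x>t$ and sum to $\mathbf 1_{[1,t]}h_t$. For $\tau<m$, the support of $h_{t,\tau}$ has at most $4\ell\tau$ points. So for all $\tau$,
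$$\|h_{t,\tau}\|^2\le\min(1,4\ell\tau/m).\tag{7}$$
For $1/\tau\le|\omega|\le1/2$ we have $|\hat w_{t,\tau}(\omega)|\le T(2\tau|\omega|)^{-\ell}\le T2^{-\ell}$. Hence $|\hat h_{t,\tau}(\omega)|\le2T2^{-\ell}$ whenever $\omega$ is farther than $2/\tau$ from $\omega_0$.

*Step 2: find a subspace that does not depend on $t$.* Let $z_{t,\tau}=\sum_{t'\le t}h_{t,\tau}(t')x_{t'}$. Then
$$\langle g_t,h_{t,\tau}\rangle=x_t^\top A_t^{-1}z_{t,\tau},\qquad z_{t,\tau}^*A_t^{-1}z_{t,\tau}\le\|h_{t,\tau}\|^2.$$
The block of $z_{t,\tau}$ at lag $j<m$ is
$$\int\hat h_{t,\tau}(\omega)\Big(\sum_{t'}u_{t'}e^{2\pi i\omega t'}\Big)e^{2\pi i\omega j}\,d\omega ,$$
and the inner sum has norm at most $T$.

Discard the frequencies farther than $2/\tau$ from $\omega_0$. For the others, replace $e^{2\pi i(\omega-\omega_0)j}$ by its Taylor polynomial of degree $O(m/\tau+\ell)$, which has error at most $2^{-\ell}$. These changes move $z_{t,\tau}$ by $O(T^32^{-\ell})\le B^{-6}$. The result lies in the space $Y_\tau$ of vectors whose two channels are $e^{2\pi i\omega_0j}$ times a polynomial in $j$ of that degree. This space does not depend on $t$, and $\dim Y_\tau=O(m/\tau+\ell)$.

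*Step 3: sum.* Since $A_t\succeq B^{-10}I$, the error from Step 2 has $A_t^{-1}$-norm at most $1/B$. With $\chi_t$ defined by $Y_\tau$ as in Lemma 1(c),
$$|\langle g_t,h_{t,\tau}\rangle|\le\sqrt{\chi_t}\,\|h_{t,\tau}\|+2/B.$$
By that lemma and (7),
$$\sum_t|\langle g_t,h_{t,\tau}\rangle|^2\le O\big(1+L(m/\tau+\ell)\min(1,\ell\tau/m)\big)=O(L^2).$$
Cauchy–Schwarz over the $O(L)$ values of $\tau$ gives (6). ∎

Summing Lemma 5 over the $O(L)$ scales gives $\|P_\theta\|_F^2\le O(L^5)\|\theta\|^2$. By (5), $\sum_{m,j}\|P_{m,j}v\|^2\le O(L)\|v\|^2$. By Lemma 1(b), $\|P_0\|_F^2=O(d_0L)$. So (3) holds with $\Lambda$ and $d$ equal to large constant multiples of $L^5$ and $d_0L$.

**Lemma 6.** *Suppose $\|\phi_j\|\le B$ for all $j$. Suppose also that the block Hankel matrix $H=(\phi_{i+j})_{0\le i<T,\,0\le j\le T}$, whose blocks are $2\times1$, is within $B^{-4}$ of rank $k$ in operator norm. If $d_0\ge C_1(1+k)L$, then $f=U\phi$ is reproducible.*

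*Proof.* The hypotheses give $\log\det(I+B^6H^\top H)\le d_0$. The same bound holds for every subset of the columns.

For each scale $m$, apply Lemma 3 to columns $0,\dots,m-1$. Put $F_m=\sum_{b<a}\alpha_bS^{a-b}$ and $\theta_{m,a-b}=\sqrt m\,\alpha_b$. Then $\|\theta\|^2=O(d_0L)$. Since $I-P_0=\sum_m\Delta_m$,
$$f-P_0f-P_\theta f=\sum_m\Delta_m(f-F_mf).$$
Now $f-F_mf=U\psi$, where $\psi_j=\phi_j-\sum_b\alpha_b\phi_{j-a+b}$ and $\phi$ vanishes at negative lags. By Lemma 3, the part of $\psi$ on lags in $[m,T)$ has norm at most $2B^{-3}$. The part on lags below $m$ has norm at most $(1+\|\alpha\|_1)\sqrt TB\le3B^2$. By (5), each summand above has norm $O(B^{-2})$. This proves (R1).

For (R2), split the filter of $S^jf$ at lag $m$. By (5), the lags below $m$ contribute at most $2B^{-3}$ to $\|P_{m,j}f\|$. At lag $m+i$ the filter equals $\phi_{i+m-j}$, so the remaining part is read from column $m-j$ of $H$. Thus $[P_{m,j}f]_j=MH'+M'$, where $H'$ consists of distinct columns of $H$, $\|M\|\le2T$ and $\|M'\|_F\le1$. By (2), each scale contributes at most $d_0+2$ to the log determinant. ∎

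### C.2 From Kernels to Filters

**Proof of Theorem 2.** Rescale so that $\sigma=1$, and write $k=k_{\kappa,\sigma}$.

*Step 1: damp the kernel.* Let $\gamma(j)=\kappa(j)(1-B^{-6})^{|j|}+\mathbf 1[j=0]$, and let $\Sigma$ be its $T\times T$ Toeplitz matrix. Both $\Sigma$ and $K+I$ dominate $I$, and they differ by at most $B^{-3}$ in norm. Since $\|y\|^2\le B^3$,
$$\log p_{\kappa,1}(y)\le\log\mathcal N(y;0,\Sigma)+1.$$

The spectral density $\hat\gamma$ is analytic and at least 1, and $\|\gamma\|_1\le3B^7$. Let $(Y_t)_{t\in\mathbb Z}$ be a stationary Gaussian process with covariance $\gamma$. Classical spectral factorization gives a summable sequence $a_0=1,a_1,\dots$ such that $\sum_ja_jY_{t-j}$ is independent of $(Y_{t'})_{t'<t}$. These innovations have a common variance $v\in[1,1+B]$, and $|\hat a|^2=v/\hat\gamma\le2B$.

*Step 2: construct a signal with at least the same likelihood.* Let $\beta=\Sigma^{-1}y$, and let $\bar y=\gamma*\beta$ on $\mathbb Z$. This sequence extends $y$, and $\|\bar y\|_1\le3B^9$.

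The number $(a*\bar y)_t$ is the covariance of the $t$-th innovation with $\sum_{t'}\beta_{t'}Y_{t'}$. Bessel's inequality therefore gives $\sum_t(a*\bar y)_t^2\le v\,y^\top\Sigma^{-1}y$. Also $\det\Sigma\ge v^T$, because conditioning on a finite past leaves variance at least $v$. Hence $\mathcal N(y;0,\Sigma)\le\mathcal N(y;f,vI)$ for
$$f_t=y_t-(a*\bar y)_t=-\sum_{j=1}^{t-1}a_jy_{t-j}-h_t,\qquad h_t=\sum_{i\ge0}a_{t+i}\bar y_{-i}.$$

*Step 3: bound the Hankel ranks.* For a sequence $c$, write $H_c=(c_{i+j+1})_{i,j\ge0}$. Damping rescales the rows and columns of $H_\kappa$ by factors at most one. Outside the block in Definition 2, it leaves norm at most $B^{O(1)}e^{-B}$. So $H_\gamma$ is within $2B^{-60}$ of rank $k$.

The innovations are orthogonal to the past, so $\sum_{l\ge0}a_l\gamma(i+j+1-l)=0$ for all $i,j\ge0$. Separating the terms $l>j$ from the terms $l\le j$ gives
$$\mathcal TH_a=-H_\gamma\mathcal A.$$
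Here $\mathcal T=(\gamma(i-j))_{i,j\ge0}\succeq I$, and the upper triangular matrix $\mathcal A=(a_{j-i})_{i,j\ge0}$ has norm at most $\sqrt{2B}$. Also $H_h=H_a\mathcal Y$ for a triangular Toeplitz matrix $\mathcal Y$ of norm at most $\|\bar y\|_1$. Consequently $H_a$ and $H_h$ are each within $B^{-50}$ of rank $k$.

*Step 4: apply the dictionary.* The copy of Algorithm 1 with variance $v'$ uses the dictionary of Section C.1 with inputs
$$u_t=\Big(\frac{y_{t-1}}{2B\sqrt{v'}},\ \frac{\mathbf 1[t=1]}2\Big),\qquad y_0=0.$$
Take $v'$ to be $v$ rounded up to the grid. Then $\|u_t\|\le1$, and $f/\sqrt{v'}=U\phi$ for
$$\phi_j=-\big(2Ba_{j+1},\ 2h_{j+1}/\sqrt{v'}\big).$$
We have $\|\phi_j\|\le B^{10}$. By Step 3, the block Hankel matrix of $\phi$ is within $B^{-40}$ of rank $2k$.

So Lemma 6 applies with range $B^{10}$ and $d_0=O((1+k)L)$. Claim 1 then gives regret
$$O(\Lambda dL^2)=O\big(L^5\cdot(1+k)L^2\cdot L^2\big)=O\big((1+k)L^9\big).\qquad∎$$
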